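# Solving the Max-Cut Semidefinite Program with $\tilde O(\varepsilon^{-3/4})$ Projection Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An outer approximation method for semidefinite programming can derive a cut from a least eigenvector of the slack matrix, or from the projection of that matrix onto the positive semidefinite cone. We prove that, in exact arithmetic, $O(\varepsilon^{-3/4}\log^{13}(n/\varepsilon))$ projection cuts solve the degree-scaled max-cut relaxation of any nonnegatively weighted $n$-vertex graph to relative accuracy $\varepsilon$. Each cut costs one eigendecomposition. Among bounds that are polylogarithmic in $n$, the best previous one known to us has order $1/\varepsilon$. In contrast, eigenvector cuts require $\Omega(n)$ queries at constant accuracy. We also show that $\Omega(\varepsilon^{-1/2})$ projection cuts are necessary if the cost matrix may have entries of both signs and the cuts carry inverse-polynomial errors.

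**Keywords:** Semidefinite Programming, Outer Approximation, Max-Cut, Oracle Complexity

## 1 Introduction

The max-cut relaxation of Goemans and Williamson [7] is a standard test problem in semidefinite programming (SDP). Interior point methods solve it with $O(\sqrt n\log(1/\varepsilon))$ dense factorisations [8]. Many first-order methods also perform one dense factorisation per iteration, usually an eigendecomposition. It is therefore natural to ask how few are needed.

Smoothing the largest eigenvalue [13] gives $\tilde O(\sqrt n/\varepsilon)$ iterations, where $\tilde O$ hides powers of $\log(n/\varepsilon)$. Arora and Kale [3] removed the polynomial dependence on $n$, using $\tilde O(\varepsilon^{-2})$ matrix exponentials. Lee and Padmanabhan [12] and Cai and Lindsey [5] use more numerous but cheaper randomised iterations. Jambulapati and Tian [10] extended the area convexity of Sherman [16] to a class of matrix games that contains the relaxation, and obtained $\tilde O(1/\varepsilon)$ iterations. We know of no smaller bound that is polylogarithmic in $n$.

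Outer approximation methods replace the semidefinite constraint by linear cuts, most often derived from a least eigenvector [1, 11]. The general analyses in [4, 15] give bounds that are exponential in the dimension. Sugishita and Anjos [17] combined cuts with subgradient projection and also tested a cut formed from the whole negative part of the slack matrix. We call it the *projection cut*. On SDPLIB instances their method took 20 to 46 iterations with projection cuts and 183 to 1250 with eigenvector cuts. Their analysis is asymptotic and does not separate the two. They left convergence rates and a reliable stopping rule open.

We prove that $\tilde O(\varepsilon^{-3/4})$ projection cuts suffice for the max-cut relaxation. This improves on the $1/\varepsilon$ bound and needs no assumption on rank, strict complementarity or the spread of the weights. The method is new: it uses the cuts of [17] but not their iteration. It stops after a prescribed number of steps and returns a dual certificate. We also prove that no method using eigenvector cuts can have such a bound.

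Several ingredients are borrowed. The outer iteration is an accelerated method with truncated gradients, as in Allen-Zhu and Orecchia [2]. The inner iteration adapts the width reduction of Christiano et al [6], who raise the resistances of congested edges and average the flows. The form of our penalty was suggested by the quantum divergences of [9], which are assembled from positive parts of a matrix pencil. The main new step is to average the *square roots* of successive cut matrices. This reduces the cost of an inner solve from about $\varepsilon^{-1/2}$ to about $\varepsilon^{-1/4}$.

Section 2 describes the method and states the upper bound. Section 3 states the lower bounds, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 Existing and Proposed Approaches

### 2.1 The Problem and Its Cuts

We study the problem
$$
f^*=\min_{x\in\mathbb R^n}\ b^Tx\quad\text{s.t.}\quad S(x):=\operatorname{Diag}(x)-C\succeq0, \tag{1}
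$$
where $C$ is symmetric, together with its dual
$$
\max\ C\bullet X\quad\text{s.t.}\quad \operatorname{diag}X=b,\ X\succeq 0. \tag{2}
$$
Here $\bullet$ is the trace inner product.

**Assumption 1.** *The entries of $b$ are positive and sum to one, $\|C\|_2\le1$, and (1) has an optimal solution $x^*\in[0,1]^n$.*

Both problems are strictly feasible. Hence (2) has a solution $X^*$ with $S(x^*)X^*=0$.

Every max-cut relaxation takes this form after scaling by the degrees. Given edge weights $w_{ij}$ and no isolated vertices, put
$$
d_i=\sum_j|w_{ij}|,\qquad d=\sum_i d_i,\qquad b_i=d_i/d,\qquad C_{ij}=-w_{ij}/\sqrt{d_id_j}.
$$
With $X_{ij}=\sqrt{b_ib_j}\,Y_{ij}$, the usual objective $\frac14\sum_{i,j}w_{ij}(1-Y_{ij})$ equals $\frac14\sum_{i,j}w_{ij}+\frac d4\,C\bullet X$. Assumption 1 holds because $x_i^*\ge C_{ii}=0$ and $b_ix_i^*=(CX^*)_{ii}\le b_i$. For nonnegative weights the relaxation has value at least $d/4$. An error $\varepsilon$ in (1) or (2) is then a relative error of at most $\varepsilon$.

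There are two ways to cut off an infeasible point $x$. The *eigenvector cut* is $v^TS(\cdot)v\ge0$, where $v$ is a least eigenvector of $S(x)$. The *projection cut* is
$$
N(x)\bullet S(\cdot)\ge0,\qquad N(x):=\Pi_{\mathbb S^n_+}(S(x))-S(x)=(-S(x))_+ .
$$
Its coefficients are $\operatorname{diag}N(x)$ and $C\bullet N(x)$, and they vanish if $x$ is feasible. They determine $\|N(x)\|_F^2=-N(x)\bullet S(x)$. Our method knows $b$ and chooses its iterates from these coefficients alone.

### 2.2 A Penalty Built from Projection Cuts

Operations on vectors are entrywise, and a scalar added to a vector is added to every entry. We write $\langle v\rangle=\sum_ib_iv_i$ and $\|v\|^2=\langle v^2\rangle$. Let $B=[-1,2]^n$.

Fix $\varepsilon\in(0,1/2]$. Let $J=O(\log(n/\varepsilon))$ be the least positive integer with $2^J\ge10^{12}nJ^{13}/\varepsilon^3$. Set
$$
K=3J,\qquad L=12J^2,\qquad \sigma_j=2^{-j},\qquad \nu=2^{-J},
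$$
$$
\mu=\frac{\varepsilon}{100J^3},\qquad \tau=\sqrt{\mu/L},\qquad \Lambda=\frac{3\tau}{\mu},\qquad \delta=\frac{\tau\mu}{2}.
$$

Let $\rho$ equal $1$ on $(-\infty,0]$ and interpolate $2^\lambda$ linearly between the nonnegative integers:
$$
\rho(\lambda)=1+\sum_{l\ge0}c_l(\lambda-l)_+,\qquad c_0=1,\quad c_l=2^{l-1}\ \ (l\ge1).
$$
Let $\phi(\lambda)=\int_0^\lambda\rho$. Besides $x$, the method keeps a vector of *margins* $\theta>0$. Define $M_j=-S(x+j\theta)$ and the convex functions
$$
\Psi(x,\theta)=\nu\sum_{j=1}^J\sigma_j\operatorname{tr}\phi(M_j/\sigma_j),\qquad
\Gamma(x,\theta)=b^Tx+\frac{\|\theta\|^2}{2\mu}+\Psi(x,\theta).
$$
The derivative of the $j$th term of $\Psi$ with respect to $M_j$ is
$$
W_j=\nu\rho(M_j/\sigma_j)=\nu I+\frac{\nu}{\sigma_j}\sum_{l\ge0}c_l\,N(x+j\theta+l\sigma_j).
$$
Put $W=\sum_jW_j$ and define the *loads*
$$
p_i=\frac1{b_i}\sum_j(W_j)_{ii},\qquad r_i=\frac1{b_i}\sum_jj\,(W_j)_{ii}.
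$$
Then $0<p\le r$. The vectors $-p$ and $-r$ are the gradients of $\Psi$ in $x$ and $\theta$ for the inner product $\langle uv\rangle$.

At every point where the method evaluates these quantities, only the terms with $l<K$ can be nonzero. Thus $JK$ projection cuts give $p$, $r$ and the value of $\Psi$, the last up to a fixed additive constant.

### 2.3 Proposed Approach

The method accelerates in $x$ and re-optimises the margins at every step.

**Procedure $\mathrm{Margin}(x,\theta^-)$.** Let $\theta^+=\theta^-+3\tau$. The procedure approximately minimises
$$
H(\theta)=\frac{\|\theta\|^2}{2\mu}+\Psi(x,\theta)
$$
over the box $[\theta^-,\theta^+]$, starting from $\theta=\theta^+$. It returns $\theta$ as soon as
$$
\max_{\theta'\in[\theta^-,\theta^+]}\langle(r-\theta/\mu)(\theta'-\theta)\rangle\le\delta. \tag{3}
$$
Until then it repeats the following *cycle*: compute two candidates and move to the one with the smaller value of $H$.

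1. *Model step.* The candidate is $\theta+e$, where $e$ maximises $\langle q(e)\rangle$ subject to $|e|\le\theta/L$ and $\theta^-\le\theta+e\le\theta^+$, with
$$
q(e)=\Big(r-\frac\theta\mu\Big)e-\Big(\frac{Lr}{\theta}+\frac1{2\mu}\Big)e^2 .
$$
This problem separates over the coordinates.

2. *Raising.* Let $k=\lceil4L\sqrt{J\Lambda}\rceil$ and $\theta^0=\theta$. For $s=0,\dots,k-1$, compute the load $r^s$ at $(x,\theta^s)$ and set $\theta^{s+1}=\theta^s+e^s$, where
$$
e_i^s=\begin{cases}\min\{\theta_i^s/(4L),\ \theta_i^+-\theta_i^s\}&\text{if }r_i^s>2\theta_i^s/\mu,\\ 0&\text{otherwise.}\end{cases}
$$
The candidate is $\theta^k$.

**Main iteration.** A *stage* starts from a pair $(y_0,\theta_0)$ and sets $z_0=y_0$. For $t=0,\dots,T-1$, where $T=\lceil34J/\tau\rceil$, it computes
$$
\begin{aligned}
x_t&=(1-\tau)y_t+\tau z_t,\\
\theta_{t+1}&=\mathrm{Margin}\big(x_t,\ (1-\tau)\theta_t+\tau\mu\big),\\
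z_{t+1}&=\Pi_B\Big(z_t-\tfrac\tau2\big(1-\min\{p_t,\theta_{t+1}/\mu\}\big)\Big),\\
y_{t+1}&=(1-\tau)y_t+\tau z_{t+1}.
\end{aligned} \tag{4}
$$
Here $p_t$ and $W^{(t)}$ denote $p$ and $W$ at $(x_t,\theta_{t+1})$.

The first stage starts from $(\mathbf 1,\mu\mathbf 1)$. Each later stage starts from the pair with the least value of $\Gamma$ among the pairs $(y_t,\theta_t)$, $t<T$, of the previous stage. We run $J+1$ stages. Let $\bar p$ and $\bar W$ be the averages of $p_t$ and $W^{(t)}$ over the last stage, and let $(y_0,\theta_0)$ be its starting pair. The output is
$$
\hat x=y_0+J\theta_0+K\nu,\qquad X=\operatorname{Diag}(\bar p)^{-1/2}\,\bar W\operatorname{Diag}(\bar p)^{-1/2}.
$$

### 2.4 Convergence Analysis

**Theorem 2.** *Suppose that Assumption 1 holds, $0<\varepsilon\le1/2$, and arithmetic is exact. The method uses*
$$
O\big(\varepsilon^{-3/4}\log^{13}(n/\varepsilon)\big)
$$
*projection cuts. The point $\hat x$ is feasible for (1), the matrix $X$ is feasible for (2), and $b^T\hat x-C\bullet X\le\varepsilon$.*

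Apart from computing the cuts, obtaining $\hat x$ takes $O(n)$ operations per cut and $O(n)$ storage. Forming $X$ requires accumulating the matrices $N(\cdot)$ of the last stage. The bound is asymptotically smaller than the interior point bound $\sqrt n$ whenever $\varepsilon\ge n^{-c}$ for a fixed $c<2/3$.

The exponent arises as follows. Problem (1) has quadratic growth, which allows $\tilde O(\varepsilon^{-1/2})$ accelerated steps provided the loads are controlled. The difficulty is that raising one margin can move the violation to a coordinate that carried almost no load before. Lemma 8 shows that $\tilde O(\sqrt\Lambda)=\tilde O(\varepsilon^{-1/4})$ evaluations per step nevertheless suffice. The proof is in Appendix A.

## 3 Lower Bounds

In this section an algorithm knows $b$ and learns about $C$ only through queries. It may be randomised and may use unlimited computation and memory. It *succeeds* if it returns a feasible $x$ with $b^Tx\le f^*+\varepsilon$.

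**Theorem 3.** *Let $6$ divide $n$ and let $\varepsilon=1/16$. Suppose a query at $x$ returns the least eigenvalue of $S(x)$ and an associated eigenvector, chosen by the oracle. An algorithm that succeeds with probability at least $2/3$ on every unweighted 2-regular graph needs at least $n/72$ queries in the worst case.*

At constant accuracy, projection cuts are thus exponentially more efficient than eigenvector cuts in the worst case. The graphs in the proof are disconnected.

Call an oracle *$\eta$-accurate* if it returns the coefficients of the projection cut at $x$ with total absolute error at most $\eta(1+\|x\|_\infty)$.

**Theorem 4.** *There are absolute constants $c,c'>0$ such that the following holds for all $\varepsilon,\eta\in(0,c)$ and $n\ge(\varepsilon\eta)^{-c'}$. Suppose an algorithm succeeds with probability at least $2/3$ for every $\eta$-accurate oracle and every instance that satisfies Assumption 1 with $b=\mathbf 1/n$. Then it needs at least $c\,\varepsilon^{-1/2}$ queries in the worst case.*

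The hard matrices $C$ in Theorem 4 have entries of both signs. They hide a chain, in the manner of the classical lower bound for smooth minimisation [14]. Both theorems are proved in Appendix B.

## 4 Conclusions

The max-cut relaxation can be solved with $\tilde O(\varepsilon^{-3/4})$ projection cuts, and hence with that many eigendecompositions. Eigenvector cuts admit no bound that is sublinear in $n$. This gives a worst-case counterpart to the contrast observed in [17].

We have not determined the optimal exponent. Theorems 2 and 4 give $3/4$ and $1/2$, and they concern exact and slightly inexact cuts, respectively. Theorem 4 also says nothing about graphs with nonnegative weights.

Our constants and logarithmic factors are far too large for practical use, and we report no experiments. The analysis does not cover the iteration of [17] itself, or the extra constraint of the graph partitioning relaxation.

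## Appendix A Proof of Theorem 2

Put $\zeta=7\nu nJ^2$. The choice of $J$ gives
$$
J\ge40,\qquad K\nu\le\zeta\le\delta^2/576\le\mu/2,\qquad 2^J\ge20/\mu,\qquad \Lambda\ge1 .
$$
Call $(x,\theta)$ *admissible* if $x\in B$, $\mu\le\theta\le4$ and $\Psi(x,\theta)\le9/\mu$.

**Lemma 5.** *At an admissible pair we have $\nu\sum_j\operatorname{tr}(-M_j)_+\le\zeta$ and $\Psi\ge-\zeta$. Moreover, for $1\le j\le J$,*
$$
M_j\preceq K\sigma_jI,\qquad R_j:=2K\sigma_jI-M_j\succeq\operatorname{Diag}(\theta).
$$

*Proof.* The first two claims follow from $\|M_j\|_2\le3+4J\le7J$ and $\phi(\lambda)\ge\min\{\lambda,0\}$. Since $\phi(K)\ge2^{K-1}$, an eigenvalue of $M_j$ above $K\sigma_j$ would give $\Psi\ge2^{J-1}-\zeta>9/\mu$. Also $M_0=-S(x)\preceq2I\preceq K\sigma_0I$. Finally,
$$
M_j=M_{j-1}-\operatorname{Diag}(\theta)\preceq2K\sigma_jI-\operatorname{Diag}(\theta).\qquad\square
$$

Let $\phi^*$ be the convex conjugate of $\phi$. It is finite on $[1,\infty)$, and nonnegative because $\phi(0)=0$. For a tuple $V=(V_1,\dots,V_J)$ of symmetric matrices with $V_j\succeq\sqrt\nu I$, define the affine function
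$$
\ell_V(x,\theta)=\sum_j\Big(V_j^2\bullet M_j-\nu\sigma_j\operatorname{tr}\phi^*(V_j^2/\nu)\Big).
$$
Then $\Psi=\max_V\ell_V$, and the maximum is attained at $V_j=W_j^{1/2}$; see (A1) below. The next lemma shows that the error of $\ell_V$ is comparable to a convex quadratic function of $V$.

**Lemma 6.** *Fix an admissible pair, let $V_j^0=W_j^{1/2}$, and put*
$$
Q(V)=\sum_j\operatorname{tr}\big[(V_j-V_j^0)R_j(V_j-V_j^0)\big].
$$
*At this pair, $\Psi-\ell_V\ge Q(V)/(2K)$. If $V_j^2\preceq\nu2^KI$ for all $j$, then also $\Psi-\ell_V\le2Q(V)+\zeta$.*

*Proof.* Fix $j$. Let $\lambda_a$ be the eigenvalues of $M_j/\sigma_j$, and let $v_b\ge1$ be those of $V_j/\sqrt\nu$. Let $o_{ab}$ be the squared inner products of the corresponding orthonormal eigenvectors. These form a doubly stochastic matrix. Write $g=\sqrt\rho$. Since $R_j$ and $V_j^0$ are functions of $M_j$, the $j$th terms of $\Psi-\ell_V$ and $Q$ are
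$$
\nu\sigma_j\sum_{a,b}o_{ab}D(\lambda_a,v_b)\qquad\text{and}\qquad\nu\sigma_j\sum_{a,b}o_{ab}(2K-\lambda_a)\big(v_b-g(\lambda_a)\big)^2, \tag{A1}
$$
where $D(\lambda,v)=\phi(\lambda)+\phi^*(v^2)-\lambda v^2\ge0$.

Write $v=g(\lambda')$ with $\lambda'\ge0$, and put $h=(v-g(\lambda))^2$. Then $D(\lambda,v)$ is the integral of $|g^2-v^2|$ between $\lambda$ and $\lambda'$. On $(0,\infty)$ we have $\rho/2\le\rho'\le\rho$ almost everywhere, so $2g'\le g\le4g'$. Furthermore,
$$
g|g-v|\le|g^2-v^2|\le2g|g-v|+(g-v)^2 .
$$
For $\lambda\ge0$, integration gives $h\le D\le(4+|\lambda-\lambda'|)h$.

For $\lambda<0$ we have $D(\lambda,v)=D(0,v)+|\lambda|(v^2-1)$ and $h=(v-1)^2$, and also $h\le v^2-1\le2h+1$.

Hence, for every $\lambda\le K$,
$$
D\ge\frac{2K-\lambda}{2K}\,h,\qquad\text{and}\qquad D\le2(2K-\lambda)h+(-\lambda)_+\quad\text{if }\lambda'\le K .
$$
Substitute these bounds in (A1) and use Lemma 5. $\square$

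**Lemma 7.** *Let $(x,\theta)$ be admissible and $|e|\le\theta/L$. Then*
$$
\begin{aligned}
\Psi(x,\theta+e)&\le\Psi(x,\theta)-\langle re\rangle+L\langle re^2/\theta\rangle,\\
\Psi(x+e,\theta)&\le\Psi(x,\theta)-\langle pe\rangle+L\langle pe^2/\theta\rangle .
\end{aligned}
$$

*Proof.* The matrix $M_j$ decreases by $\operatorname{Diag}(d_j)$, where $d_j=je$ in the first case and $d_j=e$ in the second. In both cases $|d_j|\le\theta/(4K)$. Let $V_{ji}$ be row $i$ of $V_j$, and let $|\cdot|$ denote its Euclidean norm. By Lemmas 5 and 6, the new value of $\Psi$ exceeds the old one by at most
$$
\max_V\sum_{j,i}\Big(-d_{ji}|V_{ji}|^2-\frac{\theta_i}{2K}|V_{ji}-V_{ji}^0|^2\Big).
$$
We maximise over each row without constraints. For $|d|\le a/2$,
$$
\max_v\big(-d|v|^2-a|v-v^0|^2\big)=\Big(-d+\frac{d^2}{a+d}\Big)|v^0|^2\le\Big(-d+\frac{2d^2}a\Big)|v^0|^2 .
$$
Now use $|V^0_{ji}|^2=(W_j)_{ii}$ and $4Kj\le L$. $\square$

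**Lemma 8.** *Suppose that $x\in B$, $\mu\le\theta^-$, $\theta^+\le4$ and $\Psi(x,\theta^+)\le9$. Then $\mathrm{Margin}(x,\theta^-)$ visits only admissible pairs and stops after $O(LJ)$ cycles.*

*Proof.* We have $H(\theta^+)\le8/\mu+9\le9/\mu$ and $\Psi\le H$. Admissibility therefore persists as long as $H$ does not increase.

Consider a cycle starting from $\theta=\theta^0$, with load $r=r^0$. Let $A\ge0$ be the maximum of $\langle q(e)\rangle$ in the model step, and let
$$
G=\sum_{s<k}\langle r^se^s\rangle .
$$

*Step 1: progress.* By Lemma 7 the model step lowers $H$ by at least $A$. Raising round $s$ lowers $\Psi$ by at least $\frac34\langle r^se^s\rangle$. It increases $\|\theta\|^2/(2\mu)$ by at most $\frac58\langle r^se^s\rangle$, because $\theta_i^s/\mu<r_i^s/2$ wherever $e_i^s\neq0$. Thus $H$ never increases, and the cycle lowers it by at least $\max\{A,G/8\}$.

Since $(\theta^k-\theta)^2\le(\theta^k)^2-\theta^2$, we also have
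$$
\|\theta^k-\theta\|^2\le2\mu G. \tag{A2}
$$

*Step 2: averaging square roots.* Let $V^s$ be the tuple $(W_j^{1/2})_j$ at $(x,\theta^s)$. Convexity gives $\Psi(x,\theta)-\Psi(x,\theta^s)\le G$. The left side splits into two nonnegative terms:
$$
\big[\Psi(x,\theta)-\ell_{V^s}(x,\theta)\big]+\langle r^s(\theta^s-\theta)\rangle\le G. \tag{A3}
$$
Lemma 6 at $(x,\theta)$ gives $Q(V^s)\le2KG$. The average $\bar V=\frac1k\sum_{s<k}V^s$ therefore satisfies $Q(\bar V)\le2KG$. By Lemma 5, the eigenvalues of each $V_j^s$ lie in $[\sqrt\nu,\sqrt{\nu2^K}]$, and so do those of $\bar V_j$. The second part of Lemma 6 yields
$$
\Psi(x,\theta)-\ell_{\bar V}(x,\theta)\le4KG+\zeta .
$$

Define $\bar r_i=b_i^{-1}\sum_jj|\bar V_{ji}|^2$. Its square root is a seminorm of $\bar V$. The triangle inequality and $R_j\succeq\operatorname{Diag}(\theta)$ give
$$
\sqrt{\bar r}\le\frac1k\sum_{s<k}\sqrt{r^s},\qquad \big\langle\theta(\sqrt{\bar r}-\sqrt r)^2\big\rangle\le JQ(\bar V)\le\frac{LG}2. \tag{A4}
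$$

Let $\theta+d$ minimise $H$ over the box, with value $H^*$. Since $\Psi\ge\ell_{\bar V}$,
$$
H(\theta)-H^*\le4KG+\zeta+\Big\langle\Big(\bar r-\frac\theta\mu\Big)d-\frac{d^2}{2\mu}\Big\rangle. \tag{A5}
$$
To bound the last term we pass from $\bar r$ through the three truncations
$$
u_1=\min\{\bar r,6\theta^k/\mu\},\qquad u_2=\min\{\bar r,6\theta/\mu\},\qquad u_3=\min\{r,6\theta/\mu\}.
$$

*Step 3: large loads.* For a coordinate $i$, consider the rounds $s$ with $r_i^s>2\theta_i^s/\mu$. Let $I_i$ contain those with $\theta_i^{s+1}=\theta_i^+$, and let $I_i'$ contain the rest. Each round in $I_i'$ multiplies $\theta_i$ by $1+1/(4L)$. As $4/\mu\le2^J$, it follows that $|I_i'|\le4LJ$. By (A4) and the Cauchy–Schwarz inequality,
$$
\bar r_i\le\frac{6\theta_i^k}{\mu}+3\beta_i+3\gamma_i,\qquad\beta_i=\frac1k\sum_{s\in I_i}r_i^s,\qquad\gamma_i=\frac{4LJ}{k^2}\sum_{s\in I_i'}r_i^s .
$$
From (A3),
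$$
\langle\beta(\theta^+-\theta)\rangle\le\frac1k\sum_{s<k}\langle r^s(\theta^{s+1}-\theta)\rangle\le2G .
$$
For $s\in I_i'$ we have $\theta_i^+-\theta_i\le\Lambda\mu\le4L\Lambda e_i^s$. Hence
$$
\langle\gamma(\theta^+-\theta)\rangle\le\frac{16L^2J\Lambda}{k^2}\,G\le G .
$$
Because $0\le\bar r-u_1\le3\beta+3\gamma$ and $d\le\theta^+-\theta$, we obtain $\langle(\bar r-u_1)d\rangle\le9G$.

*Step 4: the remaining terms.* We have
$$
0\le u_1-u_2\le\frac{6(\theta^k-\theta)}\mu,\qquad(u_2-u_3)^2\le\frac{24\,\theta}{\mu}\big(\sqrt{\bar r}-\sqrt r\big)^2 .
$$
Apply $ad\le2\mu a^2+d^2/(8\mu)$ to both differences. Then (A2) and (A4) give
$$
\langle(u_1-u_3)d\rangle\le144G+24LG+\frac{\|d\|^2}{4\mu}.
$$

It remains to bound the mean of $\omega=(u_3-\theta/\mu)d-d^2/(4\mu)$. Where $\omega>0$, we have $|d|\le20\theta$, and $d$ has the sign of $u_3-\theta/\mu$. Set $e=d/(28L)$ on those coordinates and $e=0$ elsewhere. This $e$ is feasible for the model step. Wherever $r>u_3$ we have $e\ge0$, so $(r-u_3)(e-Le^2/\theta)\ge0$. Consequently,
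$$
q(e)\ge\Big(u_3-\frac\theta\mu\Big)e-\frac{7L}\mu e^2=\frac{\omega_+}{28L},
$$
and $\langle\omega\rangle\le28LA$.

Substituting in (A5) and using $4K+153\le L$, we get
$$
H(\theta)-H^*\le25LG+28LA+\zeta\le228L\max\{A,G/8\}+\zeta .
$$
Each cycle therefore contracts $H-H^*-\zeta$, while it is positive, by the factor $1-1/(228L)$.

*Step 5: termination.* Suppose that (3) fails, and now let $\theta+d$ attain the maximum in (3). Then $(r-\theta/\mu)d\ge0$ in every coordinate and $|d|\le3\tau=\Lambda\mu$. Take $e=td$ with $t=\delta/72\le1/(2L\Lambda)$. This is feasible for the model step. Using $r\le\theta/\mu+|r-\theta/\mu|$ and $Ld^2/\mu\le9$, we find
$$
q(e)\ge(t-t^2L\Lambda)(r-\theta/\mu)d-18t^2 .
$$
Thus $H(\theta)-H^*\ge A\ge t\delta/2-18t^2=\delta^2/288$, and so $H(\theta)-H^*-\zeta\ge\delta^2/576$. Initially $H-H^*-\zeta\le9/\mu$. The number of cycles is therefore $O(L\log(1/(\mu\delta)))=O(LJ)$. $\square$

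**Lemma 9.** *Suppose that $y_t,z_t\in B$, $\mu\le\theta_t\le4$ and $\Gamma(y_t,\theta_t)\le8$. Then Lemma 8 applies in step (4), and $y_{t+1},z_{t+1}\in B$ and $\mu\le\theta_{t+1}\le4$. For every $w\in B$,*
$$
\begin{aligned}
\Gamma(y_{t+1},\theta_{t+1})\le{}&(1-\tau)\Gamma(y_t,\theta_t)+\tau\big(b^Tw-W^{(t)}\bullet S(w)+\mu\big)\\
&+\|w-z_t\|^2-\|w-z_{t+1}\|^2 .
\end{aligned}
$$

*Proof.* We have
$$
(x_t,\theta^+)=(1-\tau)(y_t,\theta_t)+\tau\big(z_t,(\mu+3)\mathbf 1\big).
$$
At the first pair $\Psi\le9$. At the second, all $M_j\preceq0$ and so $\Psi\le0$. Hence $\Psi(x_t,\theta^+)\le9$. The claimed ranges follow by convexity.

Write $\theta=\theta_{t+1}$, and let $p,r$ be the loads at $(x_t,\theta)$. Put $\hat p=\min\{p,\theta/\mu\}$. Let $\ell$ be the linearisation of $\Gamma$ at $(x_t,\theta)$. Then $\ell(y_t,\theta_t)\le\Gamma(y_t,\theta_t)$. Since $\phi^*\ge0$, we also have
$$
\ell(w,\mu\mathbf 1)\le b^Tw+\mu/2-W^{(t)}\bullet S(w).
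$$
As $\ell$ is affine,
$$
(1-\tau)\ell(y_t,\theta_t)+\tau\ell(w,\mu\mathbf 1)=\Gamma(x_t,\theta)+\tau\langle(1-p)(w-z_t)\rangle+\langle(r-\theta/\mu)(\theta-\theta^-)\rangle .
$$
Condition (3) states exactly that the last term is at least $3\tau\langle(r-\theta/\mu)_+\rangle-\delta$. Moreover, $0\le p-\hat p\le(r-\theta/\mu)_+$ and $w-z_t\le3$. It follows that
$$
\Gamma(x_t,\theta)+\tau\langle(1-\hat p)(w-z_t)\rangle\le(1-\tau)\Gamma(y_t,\theta_t)+\tau\big(b^Tw-W^{(t)}\bullet S(w)+\mu\big). \tag{A6}
$$

Let $e=y_{t+1}-x_t=\tau(z_{t+1}-z_t)$. Then $|e|\le\tau^2\theta/(2\mu)\le\theta/L$. Wherever $p>\hat p$ we have $\hat p\ge1$ and hence $e\ge0$. So the bound of Lemma 7 remains true with $\hat p$ in place of $p$. Using $\hat p/\theta\le1/\mu$ and $L\tau^2=\mu$, we get
$$
\Gamma(y_{t+1},\theta)\le\Gamma(x_t,\theta)+\tau\langle(1-\hat p)(z_{t+1}-z_t)\rangle+\|z_{t+1}-z_t\|^2 .
$$
The point $z_{t+1}$ minimises the sum of the last two terms over $B$. By strong convexity, that sum is at most
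$$
\tau\langle(1-\hat p)(w-z_t)\rangle+\|w-z_t\|^2-\|w-z_{t+1}\|^2 .
$$
Combine this with (A6). $\square$

*Proof of Theorem 2.* For an admissible pair $(y,\theta)$, define
$$
\Delta=\Gamma(y,\theta)-f^*+2J^2\mu,\qquad\hat x=y+J\theta+K\nu .
$$
By Lemma 5 with $j=J$, the point $\hat x$ is feasible. From $J\theta\le\theta^2/(4\mu)+J^2\mu$ and $\Psi\ge-\zeta$ we obtain
$$
\Delta\ge(b^T\hat x-f^*)+\frac{\|\theta\|^2}{4\mu}\ge0. \tag{A7}
$$

Next we establish quadratic growth. Since $S(\hat x)X^*=\operatorname{Diag}(\hat x-x^*)X^*$ and $0\preceq S(\hat x)\preceq8JI$,
$$
\|\hat x-x^*\|^2=\operatorname{tr}\big(S(\hat x)X^*S(\hat x)\big)\le8J\,S(\hat x)\bullet X^*=8J(b^T\hat x-f^*).
$$
Together with $\|\hat x-y\|\le2J\|\theta\|$ and (A7), this gives
$$
\|y-x^*\|^2\le16J\Delta. \tag{A8}
$$

Consider a stage with $\Delta_0\le2$, which holds for the first stage. Lemma 9 with $w=x^*$ shows that $\Delta_t+\|x^*-z_t\|^2$ increases by at most $3\tau J^2\mu$ per step. Since $\|x^*-z_0\|^2\le4$ and $3\tau TJ^2\mu\le1$, induction gives $\Delta_t\le7$ and $\Gamma(y_t,\theta_t)\le8$ throughout. So all these pairs are admissible and Lemma 9 applies at every step. The next stage again has $\Delta_0\le2$.

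Now take $w=x^*+h$ with $|h|\le1$, and sum Lemma 9 over a stage. With $\bar p$ and $\bar W$ the averages over that stage,
$$
\frac1T\sum_{t<T}\Delta_t+\bar W\bullet S(x^*)+\langle(\bar p-1)h\rangle\le3J^2\mu+\frac{\Delta_0+\|x^*+h-y_0\|^2}{34J}. \tag{A9}
$$
For $h=0$, (A8) gives $\min_{t<T}\Delta_t\le\Delta_0/2+3J^2\mu$. The last stage therefore starts with $\Delta_0\le7J^2\mu$. By (A7), the output satisfies $b^T\hat x-f^*\le7J^2\mu$.

In the last stage choose $h=(\sqrt{\bar p}-1)/(\sqrt{\bar p}+1)$. Then $(\bar p-1)h=(\sqrt{\bar p}-1)^2\ge h^2$. By (A8), the last fraction in (A9) is at most $\Delta_0+\|h\|^2/2$. Hence
$$
\bar W\bullet S(x^*)+\tfrac12\|\sqrt{\bar p}-1\|^2\le10J^2\mu .
$$
Let $V=\bar W^{1/2}$ and $U=\operatorname{Diag}(\bar p)^{-1/2}V$. Then $X=UU^T$, $\operatorname{diag}X=b$ and $\|U-V\|_F=\|\sqrt{\bar p}-1\|$. As $0\preceq S(x^*)\preceq2I$,
$$
f^*-C\bullet X=\|S(x^*)^{1/2}U\|_F^2\le2\,\bar W\bullet S(x^*)+4\|\sqrt{\bar p}-1\|^2\le80J^2\mu .
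$$
The duality gap is thus at most $87J^2\mu\le\varepsilon$.

Finally, there are $O(J^2/\tau)$ steps. Each takes $O(J^3)$ cycles, each cycle takes $O(J^{5/2}\sqrt\Lambda)$ evaluations, and each evaluation takes $O(J^2)$ cuts. Since $\Lambda=3/(L\tau)$ and $\tau^2=\varepsilon/(1200J^5)$, the total is $O(J^{49/4}\varepsilon^{-3/4})$. $\square$

## Appendix B Proofs of the Lower Bounds

*Proof of Theorem 3.* Split the vertices into $m=n/6$ blocks of six. Independent fair coins make each block a hexagon or a pair of triangles. Feasibility forces the mean of $x$ on a block to be at least $1$ for a hexagon and at least $1/2$ for two triangles. Constant vectors attain both bounds.

Given a query, the oracle sorts the $2m$ pairs (block, type) by the least eigenvalue that the block would have under that type. It scans this list, inspecting coins as needed, until it finds a pair that is present. It returns the least eigenpair of that block. Each newly inspected coin ends the scan with probability $1/2$. Hence $T$ queries inspect at most $2T$ coins in expectation.

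From the output, guess "hexagon" for exactly those blocks on which the mean of $x$ is at least $1$. On success, at most $2\varepsilon m=m/8$ guesses are wrong. The expected number of wrong guesses is thus at most $\frac23\cdot\frac m8+\frac m3=\frac{5m}{12}$. An uninspected coin is guessed wrongly with probability $1/2$. Therefore $(m-2T)/2\le5m/12$, that is, $T\ge n/72$. $\square$

*Proof of Theorem 4.* Let $m$ be the largest multiple of $4$ with $2000m^2\varepsilon\le1$. We show that $m/4$ queries do not suffice. Below, $o(1)$ denotes a quantity bounded by $m^{O(1)}n^{-1/8}$. A large $c'$ makes it as small as required relative to $\varepsilon$ and $\eta$.

*The instance.* Put
$$
y_j=4+(-1)^j/m\quad(1\le j\le m),\qquad y_0=y_{m+1}=0,\qquad c_j=\frac1{y_j+y_{j+1}}\quad(0\le j\le m).
$$
Then $c_j=1/8$ for $0<j<m$, and $c_0,c_m\le1/3$. Give each coordinate $i$ an independent uniform class $\kappa_i\in\{1,\dots,m\}$ and an independent uniform sign $\xi_i$. With $e_0,\dots,e_m$ the standard basis of $\mathbb R^{m+1}$, let $A$ have columns
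$$
a_i=\sqrt{m/n}\,\big(\sqrt{c_{\kappa_i-1}}\,e_{\kappa_i-1}+\xi_i\sqrt{c_{\kappa_i}}\,e_{\kappa_i}\big).
$$
Set $C=A^TA$ and $x_i^\circ=1/y_{\kappa_i}$. Note that $|a_i|^2\le m/n$. A point $x$ is feasible if and only if $x>0$ and $\sum_ia_ia_i^T/x_i\preceq I$.

By Chebyshev's inequality, with probability at least $0.99$ every class has $(1+o(1))n/m$ members and $\|\sum_ia_ia_i^T/x_i^\circ-I\|_2=o(1)$. On this event $f^*\le\langle x^\circ\rangle+o(1)$, and the absolute row sums of $C$ are at most $1$. Assumption 1 then follows as in Section 2.1.

*Success reveals the parities.* Write $y_j^{-2}=\alpha-(-1)^j\beta$, where $0<\beta\le\alpha/(2m)$. The numbers $\omega_j=\alpha/2-(-1)^jj\beta$, $0\le j\le m$, are nonnegative and satisfy $\omega_{j-1}+\omega_j=y_j^{-2}$. For feasible $x$, the $j$th diagonal entry of the matrix inequality gives
$$
\frac mn\sum_{i:\ \kappa_i\in\{j,j+1\}}\frac1{x_i}\le y_j+y_{j+1}.
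$$
Multiplying by $\omega_j/m$ and summing yields $\langle(x^\circ)^2/x\rangle\le\frac1m\sum_{j=1}^m1/y_j=\langle x^\circ\rangle+o(1)$. A successful output therefore satisfies
$$
\langle(x-x^\circ)^2/x\rangle\le\varepsilon+o(1)\le2\varepsilon .
$$
Call $i$ *wrong* unless $x_i$ and $x_i^\circ$ lie strictly on the same side of $1/4$. For a wrong $i$,
$$
(x_i-x_i^\circ)^2/x_i\ge4(1/4-x_i^\circ)^2\ge1/(128m^2).
$$
On success, the fraction of wrong coordinates is thus at most $256m^2\varepsilon<1/5$.

*A query reveals two classes.* Let $\mathcal F_s$ record the random choices of the algorithm and the membership of every class outside $H_s=\{s+1,\dots,m-s\}$. We construct an $\mathcal F_s$-measurable answer to query $s$. By induction, the query point $x$ is $\mathcal F_{s-1}$-measurable.

Let $D=\operatorname{Diag}(x)$, $S=S(x)$, $\varrho_i=(x_i-\mathrm it)^{-1}$ and $G=G(t)=\sum_i\varrho_ia_ia_i^T$. We use $N=(|S|-S)/2$ and
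$$
|\lambda|=\frac2\pi\int_0^\infty\Big(1-t\operatorname{Im}\frac1{\lambda-\mathrm it}\Big)dt .
$$
The Woodbury identity then gives
$$
N(x)_{ii}=(-x_i)_++\frac{|a_i|^2}2-\frac1\pi\int_0^\infty t\operatorname{Im}\big[\varrho_i^2\,a_i^T(I-G)^{-1}a_i\big]\,dt. \tag{B1}
$$
The bracket is the $i$th diagonal entry of $(S-\mathrm itI)^{-1}-(D-\mathrm itI)^{-1}$.

Our answer replaces $G$ in (B1) by $\bar G=\mathbb E[G\mid\mathcal F_{s-1}]$ and integrates only over $t\ge\gamma:=n^{-1/8}$. The signs are independent of $\mathcal F_{s-1}$, so $\bar G$ is diagonal. Its entry $\bar G_{jj}$ is the same for all $j$ with $j,j+1\in H_{s-1}$. The answer for coordinate $i$ therefore does not depend on $\xi_i$, and it is the same for all values $\kappa_i\in H_s$. So it is $\mathcal F_s$-measurable.

We now bound its error. The difference of the two resolvents has rank at most $m+1$ and norm at most $2/t$. The range $t<\gamma$ thus contributes $O(m\gamma)$ to the $\ell_1$ error.

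For $t\ge\gamma$, the identity $(I-G)^{-1}=I+A(S-\mathrm itI)^{-1}A^T$ gives $\|(I-G)^{-1}\|_2\le1+m/t$. Each diagonal entry of $\bar G$ is a combination of the $\varrho_i$ with nonnegative coefficients summing to at most $m$. The rank-one case of the same identity gives $\|(I-\bar G)^{-1}\|_2\le1+m/t$. Conditional independence of the coordinates gives $\mathbb E\|G-\bar G\|_F\le m/(t\sqrt n)$. The expected $\ell_1$ error is therefore at most
$$
O(m\gamma)+\int_\gamma^\infty t\cdot\frac m{t^2}\Big(1+\frac mt\Big)^2\frac m{t\sqrt n}\,dt=O(m^4n^{-1/8}).
$$

For the remaining coefficient of the cut, we use
$$
C\bullet N(x)=x^T\operatorname{diag}N(x)+2\int_0^{\|x\|_\infty+m}\operatorname{tr}N(x+u)\,du .
$$
Substituting our approximations at the points $x+u$ gives an $\mathcal F_s$-measurable answer with expected error $o(1)(1+\|x\|_\infty)$.

By Markov's inequality, all $m/4$ answers are $\eta$-accurate with probability at least $0.99$. The oracle gives these answers while they are accurate and exact answers afterwards.

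*Conclusion.* In the run with the constructed answers, the output is $\mathcal F_{m/4}$-measurable. The set $H_{m/4}$ contains half of the classes, with equally many odd and even ones. Given $\mathcal F_{m/4}$, the coordinates in these classes are wrong independently, each with probability at least $1/2$. Hence more than $n/5$ coordinates are wrong with probability at least $0.99$. Conditional on the instance satisfying Assumption 1, the algorithm succeeds with probability at most $0.03/0.99<2/3$. $\square$
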